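# A Short Proof That Near-Optimal Policies Can Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivazyan and Shoham bound the time needed to learn a near-optimal policy in terms of a spectral radius and a mixing time. We give a short, self-contained proof of their bounds. The agent keeps an integer height for each state, moves downhill when it can, and raises the current state when it cannot. The heights both bound the exploration time and certify that exploration has gone far enough. One argument covers discounted and average reward, and it extends to zero-sum and common-payoff games. The published statement needs three qualifications, which we show to be unavoidable.

## 1 Introduction

An agent follows a single trajectory, without resets, in an unknown Markov Decision Process (MDP) with $n$ states and $m$ actions. The main theorem of [Pivazyan & Shoham 2002, Theorem 3.6] says that, with probability $1-\delta$, it can compute an $\epsilon$-optimal policy in time

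- $\mathrm{poly}(n,m,1/\epsilon,1/\delta,r_s)$ for discounted reward, whatever the discount factor;
- $\mathrm{poly}(n,m,1/\epsilon,1/\delta,\min(r_s,T_\epsilon))$ for average reward.

Here $r_s$ is the spectral radius and $T_\epsilon$ is the return mixing time. We refer to that paper as PS.

Read literally, the theorem is false. Discounted values must be measured per step. The $T_\epsilon$ bound can deliver a finite-horizon plan from the current state, but not a stationary policy. Finally, the error allowed by $T_\epsilon$ must be added to the learning error. Section 3 gives a counterexample for each point and proves the theorem with these qualifications.

The argument in PS is a sketch that rests on continuity of optimal values and on the analyses of $E^3$ [Kearns & Singh 1998] and R-max [Brafman & Tennenholtz 2001]. Those analyses combine a simulation lemma, an explore-or-exploit lemma, and a count of planned attempts to reach unknown states. The undiscounted $r_s$ bound also follows from later results on the diameter, which is at most $nr_s$. [Tuynman, Degenne & Kaufmann 2024] combine a generative-model bound with the sample collector of [Tarbouriech et al. 2021], which rests on a regret analysis. [Wang 2026] sharpens the rate. These results give much better polynomials than ours, with much longer proofs.

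Our agent explores without planning. The proof uses Hoeffding's inequality, a two-line drift lemma applied twice, and telescoping sums. It needs no episodes, explore-or-exploit lemma, continuity theorem or average-reward optimality theory.

The ingredients have precedents:

- The height rule is a variant of real-time search [Korf 1990; Koenig & Simmons 1993; Barto, Bradtke & Singh 1995]. Our count of its moves resembles the push–relabel analysis [Goldberg & Tarjan 1988].
- The closest learning algorithm is RTDP-RMAX [Strehl, Li & Littman 2006]. It also makes local updates in an empirical model, but its analysis follows that of R-max and depends on the discount factor. [Efroni et al. 2019] analyze local updates for finite horizons.
- Bounding the range of a value function by travel times appears in [Jaksch, Ortner & Auer 2010].
- Certifying a policy by Bellman inequalities is classical [Puterman 1994], and adding a slight discount is standard (see [Zurek & Chen 2026]).

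Our contribution is to stop at a fixed height and use the heights as a certificate, which yields both bounds at once. Section 3 treats MDPs, and Sections 4 and 5 treat games.

## 2 Background

### 2.1 Markov Decision Processes

**Definition 2.1** An MDP has a set $S$ of $n$ states and a set $A$ of $m$ actions. Each play of $a$ in $s$ gives a fresh sample of a reward in $[0,1]$, with mean $r(s,a)$, and of a next state, with distribution $p(s,a)$. The agent knows $S$ and $A$ but not $r$ or $p$.

We write $p(s,a)f$ for the expectation of $f:S\to\mathbb R$ at the next state. Policies may depend on the history unless they are called stationary.

**Definition 2.2** Let $V^\pi(t,s)$ be the expected average reward of policy $\pi$ over $t$ steps from $s$. For a discount factor $\alpha<1$, set
$$V^\pi(s)=(1-\alpha)\,\mathbb E\sum_{t\ge0}\alpha^t r(s_t,a_t).$$
For the undiscounted case $\alpha=1$, set $V^\pi(s)=\liminf_t V^\pi(t,s)$. Let $V^*=\sup_\pi V^\pi$. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state.

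As in PS, running times suppress the bit length of the data.

### 2.2 Stochastic Games

In a stochastic game (SG), two players simultaneously choose actions $a$ and $b$ from sets of known sizes $m_1$ and $m_2$. We put $m=m_1m_2$. Rewards and transitions depend on $(s,a,b)$, and both players observe the states, actions and rewards. Policies may randomize. The opponent minimizes the agent's reward in a *zero-sum* game and shares it in a *common-payoff* game.

## 3 Single Player Reinforcement Learning

We begin with the two parameters.

**Definition 3.1** For $\alpha=1$, the *mixing time* $T_\epsilon$ is the least $T$ such that some optimal policy $\pi^*$ has $|V^{\pi^*}(t,s)-V^*(s)|\le\epsilon$ for all $s$ and all $t\ge T$.

**Definition 3.2** The *spectral radius* $r_s\in[1,\infty]$ is the least number such that, for any states $s$ and $s'$, some path from $s$ to $s'$ is followed with probability at least $1/r_s$ under some policy. By deleting cycles, we may take the path to have fewer than $n$ steps.

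Three examples explain the qualifications. Take $\epsilon=1/4$, $\delta=1/3$ and a tiny $\theta$. Call two actions *close* if they pay Bernoulli rewards with means $1/2$ and $1/2-\theta$, in unknown order. Identifying the better one takes $\Omega(1/\theta)$ steps, because $N$-step histories under the two orders are within $N\theta$ in total variation.

1. *Discounted values must be normalized.* Take one state, two close actions and $\alpha=1-2\theta$. Then $r_s=1$. Without the factor $1-\alpha$, the worse action loses $1/2>\epsilon$.
2. *$T_\epsilon$ cannot give a stationary policy.* The start state pays 1 and moves with probability $\theta$ to an absorbing state. There one action pays 1 and the other pays 0, in unknown order. This MDP is unichain with $T_\epsilon=1$, yet learning the right action takes $\Omega(1/\theta)$ steps. [Tuynman, Degenne & Kaufmann 2024] prove a related obstruction.
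3. *The two errors must be added.* The start state has two close actions. Each moves with probability $\theta^3$ to an absorbing state that pays $3/4$, so $T_\epsilon=1$. An $L$-step plan earning $V^*-\epsilon=1/2$ from the start state uses the worse action on an expected fraction at most $L\theta^2$ of its steps. Learning and running such a plan therefore takes $\Omega(1/\theta)$ steps.

With $\theta=2^{-B}$, these times are also exponential in the bit length $B$.

We turn to the proof. The first lemma will be applied once to the heights and once to the value function.

**Lemma 3.1 (Drift)** *Suppose that $u\ge0$, $u(s_0)=0$, $c>0$, and $p(s,a)u\le u(s)+c$ for all $s,a$. Then $\mathbb E\,u(s_t)\le ct$ under every policy started at $s_0$, and $\max u\le cnr_s$.*

**Proof:** The first claim is an induction on $t$. Any state $s'$ can be reached at some time $t<n$ with probability at least $1/r_s$, so $u(s')/r_s\le\mathbb E\,u(s_t)\le cn$. ■

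Call the empirical estimates $\hat r,\hat p$ of a state–action pair *$\eta$-accurate* if $|\hat r-r|\le\eta$ and $\|\hat p-p\|_1\le\eta$.

**Lemma 3.2 (Sampling)** *For $\eta\le1/2$, let $k(\eta)=\lceil 2(n/\eta)^2\ln(2nm/(\eta\delta))\rceil$. With probability at least $1-\delta/4$, every estimate formed from the first $j\ge k(\eta)$ samples of a pair is $\eta$-accurate.*

**Proof:** Draw the samples of each pair in advance. By [Hoeffding 1963], an average of $j$ independent $[0,1]$ variables misses its mean by more than $x$ with probability at most $2e^{-2jx^2}$. Apply this with $x=\eta/n$ to every reward and transition probability. The total failure probability is at most $2nm(n+1)\sum_{j\ge k(\eta)}e^{-2j\eta^2/n^2}\le\delta/4$. ■

Fix $\epsilon,\delta\in(0,1)$ and an integer $L\ge1$, which is a guess for $r_s$ or $T_\epsilon$. Set
$$H=\lceil 7nL^2/\epsilon\rceil,\qquad \eta=\frac1{4H},\qquad k=k(\eta),\qquad \gamma=(1-\eta)\alpha .$$
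For an $\eta$-accurate pair and any $f:S\to[0,F]$,
$$|pf-\hat pf|\le\eta F,\qquad |(r+\alpha pf)-(\hat r+\gamma\hat pf)|\le\eta(1+2F).\tag{1}$$

**Algorithm 1** A state is *known* once each of its actions has been tried $k$ times. Estimates use these first $k$ samples.

*Exploration.* Give every state the height $h(s)=0$. At the current state $s$, repeatedly apply the first rule that fits.

1. **Stop** if $h(s)=H$, and call this state $s^*$.
2. **Sample:** if $s$ is unknown, play an action tried fewer than $k$ times.
3. **Descend:** if some action has $\hat p(s,a)h\le h(s)-1$, play it.
4. **Raise** $h(s)$ by 1, without acting.

*Planning.* Model the unknown states as absorbing, with reward 1. Starting from $v_0=0$, let
$$Q_j(s,a)=\hat r(s,a)+\gamma\,\hat p(s,a)v_j,$$
and let $v_{j+1}(s)$ be $\max_aQ_j(s,a)$ rounded down to a multiple of $\eta$. By induction the $v_j$ are nondecreasing in $j$ and at most $1/(1-\gamma)\le1/\eta$. They therefore reach a fixed point $v$ within $n/\eta^2$ iterations.

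*Output.* Return the stationary policy $\pi$ that maximizes $Q$ at the fixed point, and the $L$-step plan $\sigma$ that maximizes $Q_j$ when $j+1$ steps remain.

**Lemma 3.3 (Exploration Time)** *With probability at least $1-\delta$, exploration stops after at most $12nmkH/\delta$ iterations, with $\eta$-accurate estimates at all known states.*

**Proof:** Cut the run off if a state becomes known with an inaccurate estimate. This is a stopping time, and by Lemma 3.2 it occurs with probability at most $\delta/4$.

Follow the height of the current state, which starts at 0 and is never negative.

- There are at most $nmk$ samples, and each increases it by at most $H$.
- There are at most $nH$ raises, and each increases it by 1.
- By (1), each descent decreases it by at least $1-\eta H\ge1/2$ in conditional expectation.

Over any fixed number of iterations, and hence over the whole run, the expected number of descents is thus at most $2(nmkH+nH)$. The expected number of iterations is then at most $6nmkH$. Markov's inequality adds $\delta/2$ to the failure probability. ■

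From now on we assume the conclusion of Lemma 3.3.

**Lemma 3.4 (Coverage)** *Under every policy started at $s^*$,*
$$\Pr(s_t\text{ is unknown})\le 3t/H.\tag{2}$$
*In particular, all states are known if $L\ge r_s$.*

**Proof:** Let $h$ denote the final heights. If $h(s)>0$, then no descent was available when $s$ was last raised. Heights never decrease, so $\hat p(s,a)h\ge h(s)-2$ for all $a$. By (1), $p(s,a)h\ge h(s)-3$, and this is trivial when $h(s)=0$.

Lemma 3.1 thus applies to $u=H-h$ with $c=3$. Unknown states have $u=H$, so Markov's inequality gives (2). If some state is unknown, then a path to it gives $1/r_s\le3n/H<1/L$. ■

**Theorem 3.5 (Main)** *Let $\alpha\in[0,1]$. With probability at least $1-\delta$, Algorithm 1 finishes in time $\mathrm{poly}(n,m,1/\epsilon,1/\delta,L)$ and the following hold.*

*(a) If $L\ge r_s$, the stationary policy $\pi$ is $\epsilon$-optimal.*

*(b) If $\alpha=1$, the plan $\sigma$ is within $\epsilon$ of the best $L$-step average reward from $s^*$. In particular, $V^\sigma(L,s^*)\ge V^*(s^*)-2\epsilon$ if $L\ge T_\epsilon$.*

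*Without knowing $r_s$ or $T_\epsilon$, the agent can obtain such a policy in time $\mathrm{poly}(n,m,1/\epsilon,1/\delta,r_s)$. For $\alpha=1$, it can obtain such a policy or a plan within $2\epsilon$ of $V^*$ in time $\mathrm{poly}(n,m,1/\epsilon,1/\delta,\min(r_s,T_\epsilon))$.*

**Proof:** The running time was bounded above.

(a) All states are known by Lemma 3.4. At the fixed point,
$$0\le\max_a\,[\hat r(s,a)+\gamma\,\hat p(s,a)v]-v(s)\le\eta.\tag{3}$$
Put $u=v-\min v$, $U=\max u$ and $g=(1-\gamma)\min v$.

Since $(1-\gamma)v\le1$, (3) gives $\hat p(s,a)v\le v(s)+2$. By (1), $p(s,a)u\le u(s)+2+\eta U$. Lemma 3.1 gives $U\le nL(2+\eta U)$, and so $U\le4nL$ because $\eta nL\le1/2$.

Next, $\hat r+\gamma\hat pv-v(s)=\hat r+\gamma\hat pu-u(s)-g$. Put $e=2\eta(1+U)\le10\eta nL\le\epsilon/2$. Then (1) and (3) give
$$r(s,a)+\alpha\,p(s,a)u-u(s)\ \begin{cases}\le g+e&\text{for all }a,\\ \ge g-e&\text{for }a=\pi(s).\end{cases}\tag{4}$$
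Take expectations along a trajectory from $s$. If $\alpha<1$, sum with weights $(1-\alpha)\alpha^t$. If $\alpha=1$, take the long-run average. In both cases the terms in $u$ telescope, leaving
$$V^*(s)-e\ \le\ g+(1-\alpha)u(s)\ \le\ V^\pi(s)+e .$$

(b) We have $0\le v_j\le j$. Put $e(s)=2\eta L+L\cdot\mathbf 1[s\text{ is unknown}]$. For $j<L$,
$$r(s,a)+p(s,a)v_j-v_{j+1}(s)\ \begin{cases}\le e(s)&\text{for all }a,\\ \ge-e(s)&\text{if }a\text{ maximizes }Q_j(s,\cdot).\end{cases}\tag{5}$$
At known states this follows from (1). At unknown states the left side is a difference of two numbers in $[0,L]$.

By (2), every policy started at $s^*$ has $\mathbb E\,e(s_t)\le2\eta L+3L^2/H\le\epsilon/2$ for $t<L$. Average (5) over these times, with $j=L-1-t$. The terms in $v$ telescope. Thus every policy earns at most $v_L(s^*)/L+\epsilon/2$ per step, and $\sigma$ earns at least $v_L(s^*)/L-\epsilon/2$.

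Finally, run the algorithm afresh for $L=1,2,4,\dots$ along the same trajectory, with failure probabilities $\delta/(2L)$. These sum to $\delta$. If a round ends with all states known and $U\le4nL$, report $\pi$ and halt. This is correct because (4) used only these two facts, and it happens once $L\ge r_s$. Otherwise report $\sigma$ and continue. For $\alpha=1$, every report with $L\ge\min(r_s,T_\epsilon)$ has the stated guarantee. ■

This completes the proof of the complexity bounds. It also gives an online guarantee like that of R-max. Let the agent run $\sigma$ whenever exploration stops, and then resume with the same heights. Each plan starts at the maximum height, so it cannot increase the quantity followed in Lemma 3.3. That lemma therefore bounds the exploration over the entire infinite run.

PS state their theorem for a particular exploration rule, their Algorithm 3.1. It gives each pair the fictional reward $\max(k-\text{visits},0)$ and repeatedly follows an optimal $T$-step policy for these rewards in the empirical model. The horizon, model accuracy and stopping time are left open. The bounds above do not need this rule, but a coupling in the style of $E^3$ shows that it can be substituted for ours.

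**Proposition 3.6 (Original Rule)** *Theorem 3.5 also holds with the PS exploration rule, run with $k=k(\eta)$ and $T=nL$ until the optimal expected fictional total from the current state is at most $\eta$.*

**Proof:** Model untried pairs as self-loops. As long as $\zeta$-accurate pairs are played, runs in the model and in the true MDP can be coupled to separate with probability at most $\zeta$ per step.

At the stop, no policy reaches an unknown state before time $T$ with model probability above $\eta$, since it could then collect a reward of at least 1. So the final state is known, and in the true MDP $\Pr(s_t\text{ is unknown})\le(t+1)\eta\le3t/H$ for $1\le t<T$. This is (2) for all the times we used.

For the running time, put $\zeta=\eta/(2kT^2)$ and $K=k(\zeta)\ge k$. Cut the run off if the conclusion of Lemma 3.2 fails for $\eta$ or $\zeta$, which has probability at most $\delta/2$. Fictional totals are at most $kT$. So each policy followed plays a pair with fewer than $K$ samples with model probability at least $\eta/(kT)$. Its true probability of doing so is at least $\eta/(kT)-T\zeta=\eta/(2kT)$. This can happen at most $nmK$ times, so the expected number of policies followed is at most $2nmKkT/\eta$. Markov's inequality finishes the proof. ■

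## 4 Reinforcement Learning in Zero-Sum Stochastic Games

The *value* of a game is the most that the agent can guarantee against all opponents, and $V^*$ now denotes this value. We take $r_s$ to be the supremum of the spectral radii of the MDPs obtained by fixing a stationary, possibly randomized, opponent policy. We take $T_\epsilon$ to be the time from which an optimal policy guarantees average reward $V^*-\epsilon$. For sharper undiscounted bounds in terms of a diameter, see [Wei, Hong & Lu 2017].

An opponent can withhold actions, so, as in PS, the agent responds to those it has learned. Let $B(s)$ contain each $b$ for which $(s,a,b)$ has been sampled $k$ times for every $a$. Call $s$ *known* if $B(s)\ne\emptyset$, and call a move *new* if $b\notin B(s)$. Let $\hat G$ be the game in which the opponent is confined to $B(s)$ at known states. Confining the opponent cannot lower the value.

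Algorithm 1 changes in four ways.

- To sample, play uniformly at random.
- To descend, play a mixed action $x$ with $\hat p(s,x,b)h\le h(s)-1$ for all $b\in B(s)$.
- To plan at a known state, use the value and an optimal mixed action of the matrix game $Q_j(s,\cdot,\cdot)$ with columns $B(s)$, as in [Shapley 1953].
- With probability $\eta$, replace any action, including those of $\pi$ and $\sigma$, by a uniformly random one.

We use the minimax theorem, $\max_x\min_y x^\top Qy=\min_y\max_x x^\top Qy$ over mixed actions. We also use the fact that linear programming solves matrix games in polynomial time.

**Theorem 4.1 (Main)** *Against any opponent, with probability at least $1-\delta$, the algorithm finishes in time $\mathrm{poly}(n,m,1/\epsilon,1/\delta,L)$ and the following hold.*

*(a) If $L\ge r_s$, then in $\hat G$ the policy $\pi$ guarantees the value of $\hat G$ minus $\epsilon$ from every state. This is at least $V^*-\epsilon$.*

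*(b) If $\alpha=1$, then from $s^*$ the plan $\sigma$ earns at least the $L$-step average value of $\hat G$ minus $\epsilon+\nu$, where $\nu$ is the expected number of new moves during the plan. This is at least $V^*(s^*)-2\epsilon-\nu$ if $L\ge T_\epsilon$.*

*If the agent keeps updating the sets $B(s)$, the expected number of new moves over all time is at most $nm^2k/\eta$.*

**Proof:** Given the history and the opponent's action, a new move supplies one of the at most $nmk$ missing samples with probability at least $\eta/m$. This proves the last claim. Every other move is a descent, and it lowers the expected height by at least $1-2\eta H=1/2$. The proof of Lemma 3.3 therefore applies with new moves in place of samples.

At the last raise of $s$, the minimax theorem gives a mixed action $y(s)$ on $B(s)$ against which no action descends. Choose $y(s)$ arbitrarily if $s$ was never raised. The proof of Lemma 3.4, in the MDP obtained by fixing $y$, shows that all states are known if $L\ge r_s$.

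(a) Now fix the opponent's optimal mixed actions in the matrix games at the fixed point. In the resulting MDP the upper bound in (3) holds, so $U\le4nL$ and the upper bound in (4) follow as before. The agent's optimal mixed action satisfies the lower bound in (4) against every $b\in B(s)$. Its random replacement costs at most $\eta(1+U)$ more. After telescoping, the total gap is at most $25\eta nL\le\epsilon$.

(b) By induction, $v_j$ attains its maximum at every unknown state, so the upper bound in (5) holds there with error $2\eta L$. At known states the opponent enforces the same bound by playing optimally in $Q_j$. Hence the $L$-step average value of $\hat G$ is at most $v_L(s^*)/L+2\eta L$.

For $\sigma$, the lower bound in (5) holds with error $L$ at new moves and $3\eta L$ at other moves. So $\sigma$ earns at least $v_L(s^*)/L-3\eta L-\nu$, and $5\eta L\le\epsilon$. ■

The sets $B(s)$ grow at most $nm$ times in total, and the agent can replan after each change. Doubling $L$ removes the need to know $r_s$ or $T_\epsilon$. This gives the bounds of PS, Theorem 4.6, with best response understood as in their Corollary 4.5. For normalized values, the bounds do not depend on $\alpha$.

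## 5 Reinforcement Learning in Common-Payoff Stochastic Games

A common-payoff game is an MDP on joint actions, and the spectral radius of this MDP is at most that of the game. The remaining issue is tie-breaking. Following [Brafman & Tennenholtz 2003], the players first agree on an order through their play.

**Theorem 5.1 (Main)** *Two players running the same program achieve the guarantees of Theorem 3.5 for the joint-action MDP. They need no communication, shared randomness or prior ordering of players or actions.*

**Proof:** In the first $\max(m_1,m_2)$ steps, each player plays all of its actions. Both then number the two action sets by first appearance.

If $m_1\ne m_2$, the player with more actions is ranked first. If $m_1=m_2=1$, there is nothing to choose. Otherwise each plays its action 1 or 2 uniformly at random until the numbers differ, and the one who played 1 is ranked first. This takes at most $\lceil\log_2(2/\delta)\rceil$ steps with probability at least $1-\delta/2$.

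The players now share a lexicographic order on joint actions. With ties broken in this order, Algorithm 1 is a deterministic function of their common observations. Each runs it with failure probability $\delta/2$ and plays its own component of the chosen action. They produce the same output. ■

## 6 Summary

A single height function handles exploration. Its expected decrease bounds the running time, and its final values show that unknown states are hard to reach. When the spectral radius is small, no unknown states remain, and the same drift lemma bounds the range of the value function for every discount factor. When only the mixing time is small, the unknown states barely affect a plan of that length. In both cases a telescoping sum certifies the output.
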